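\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bef}{\boldsymbol{f}}
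\newcommand{\one}{\mathbf{1}}
\newcommand{\iac}{\mathrm{i}}
\newcommand{\Min}{\operatorname{Min}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Minimisers of Exponential Least Squares Learning]{The Sets of Minimisers of Exponential Least Squares Learning with Operator Valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which sets occur as the set of global minimisers of the regularised learning problem with exponential least squares loss and operator valued kernels, in the setting of A.~Gheondea and C.~Tilki, \textit{Journal of Machine Learning Research}, \textbf{25}(2024), no.~368. For $l$ labeled points, the squared residuals embed the set of minimisers in $\RR^l$ as a compact real analytic set. We prove that, up to a translation and a dilation, every nonempty such set occurs, and that a single kernel, depending only on $l$, produces all of them. In particular, two labeled points can give a circle of global minimisers, and every closed manifold is a set of global minimisers. This cannot happen for finite dimensional labels, where there are only finitely many stationary points. For two labeled points we prove that finiteness persists for all kernels with values in a Schatten class.
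\end{abstract}

\keywords{operator valued reproducing kernel Hilbert spaces, exponential least squares, correntropy, real analytic sets, operator means, Schatten classes}
\subjclass[2020]{Primary 68T05; Secondary 46E22, 32C05, 47A64, 47B10}

\maketitle

\section{Introduction}

A representer theorem says where the minimisers of a regularised learning problem lie. When the loss function is not convex, it does not say how many there are or how they are arranged. Gheondea and Tilki \cite{GT} localised the semisupervised multiview framework of Minh, Bazzani, and Murino \cite{MBM} and proved a representer theorem that allows both nonconvex loss functions and infinite dimensional spaces of labels. Their main example is the exponential least squares loss $1-\exp(-\|y-z\|^2)$, known in robust regression as the correntropy loss, see \cite{Feng}. They point out that the minimiser need not be unique and, for finite dimensional labels, they look for it by Newton type methods started from many initial points.

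In this article we ask what the set of minimisers of this problem can be. One expects a finite set, with roughly one candidate for each way of deciding which labels are outliers. Recent results on sums of Gaussians support this expectation. Using the functional Schanuel theorem of Ax \cite{Ax}, Wang \cite{Wang} proved that a homoscedastic Gaussian mixture on $\RR^d$ has finitely many critical points, and Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Okuno} extended this to all Gaussian mixtures. Their argument applies to our problem when the labels are finite dimensional. It depends on certain functions being algebraic, and this fails for infinite dimensional labels. In that case existence and representation of minimisers have been studied for nonconvex losses, see \cite{GT} and \cite{MST}, but we know of no result on the geometry of the set that they form.

It turns out that, for infinite dimensional labels, analyticity is the only restriction. If there are $l$ labeled points, the $l$ squared residuals map the set of minimisers homeomorphically onto a compact real analytic subset of $\RR^l$. Our main result, Theorem~\ref{t:main}, is the converse. There is one kernel such that, for every nonempty compact real analytic set $Z\subset(1,2)^l$ and every large integer $L$, suitable labels and a suitable regularisation parameter make this image exactly $LZ$. Thus the set of minimisers can be a circle, a singular curve, or any closed manifold.

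Our second result, Theorem~\ref{t:schatten}, shows that infinite dimensionality alone does not produce this behaviour. If there are two labeled points and the kernel takes values in the trace class, or in any Schatten class, then there are only finitely many stationary points. Since the argument based on Ax's theorem is not available here, we use a subharmonic function to count the zeros of an entire function of finite order.

Several of our tools are known. The reduction to $l$ weights is the half-quadratic device of Geman and Reynolds \cite{GR}, and it parallels the ridgeline of Ray and Lindsay \cite{RL}. The functions that arise from it belong to the circle of ideas of Bessmertny\u{\i} \cite{Bess} and of Agler, Tully-Doyle, and Young \cite{ATY}. We build such functions from the parallel sums of Anderson and Duffin \cite{AD}, in the manner of Kubo and Ando \cite{KA}, and we use the periodic perturbations of the geometric mean that appear in the work of Grabovsky, Milton, and Welters \cite{GMW}. The new steps are to obtain from these means all small periodic analytic perturbations in $l$ variables, and then to correct exactly, along $Z$, the error caused by the boundedness of the kernel. An approximate correction would not suffice, because a continuum of minimisers can be destroyed by an arbitrarily small perturbation.

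The article is organised as follows. In Section~\ref{s:problem} we state the problem, reduce it to $l$ variables, and obtain the necessary condition. In Subsections~\ref{ss:cone} and \ref{ss:periodic} we construct the kernel, and in Subsection~\ref{ss:main} we prove the realisation theorem. Section~\ref{s:finite} contains the finiteness results and ends with a toy model. The proofs of two auxiliary lemmas are given in the appendices.

\section{The Exponential Least Squares Learning Problem}\label{s:problem}

\subsection{The Learning Function.}\label{ss:setting}
All Hilbert spaces are real, unless they are explicitly complexified. We write $\RR_+=[0,\infty)$, $\one=(1,\ldots,1)$, and $|\xi|_1=\sum_j|\xi_j|$.

We use the setting of \cite{GT}. Let $\{\cW_x\}_{x\in X}$ and $\{\cY_x\}_{x\in X}$ be families of Hilbert spaces, and let $C_x\colon\cW_x\to\cY_x$ be bounded operators. Let $K$ be a symmetric positive semidefinite kernel whose values $K(x,x')\colon\cW_{x'}\to\cW_x$ are bounded operators, and let $\cH_K$ be its reproducing kernel Hilbert space. The data are distinct points $x_1,\ldots,x_{l+u}\in X$, with $l\geq1$ and $u\geq0$, and labels $y_j\in\cY_j:=\cY_{x_j}$ for $j=1,\ldots,l$. For $f\in\cH_K$ put $\bef=(f(x_j))_{j=1}^{l+u}$ and define the \emph{residual map} $\rho=(\rho_1,\ldots,\rho_l)\colon\cH_K\to\RR^l$ by
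\[
\rho_j(f)=\|y_j-C_{x_j}f(x_j)\|^2.
\]
Given $\gamma_A>0$, $\gamma_I\geq0$, and a bounded selfadjoint operator $M\geq0$ on $\bigoplus_{j=1}^{l+u}\cW_{x_j}$, the learning function is
\begin{equation}\label{e:I}
\cI(f)=\frac1l\sum_{j=1}^l\bigl(1-e^{-\rho_j(f)}\bigr)+\gamma_A\|f\|_{\cH_K}^2+\gamma_I\langle\bef,M\bef\rangle .
\end{equation}
We denote by $\Min(\cI)$ the set of its global minimisers, with the norm topology.

Let $\cH$ be the space $\cH_K$ with the equivalent Hilbert norm given by $\|f\|^2=\|f\|^2_{\cH_K}+(\gamma_I/\gamma_A)\langle\bef,M\bef\rangle$. Let $A_jf=C_{x_j}f(x_j)$ and $\lambda=1/(l\gamma_A)$. Then $\cI=1+\gamma_AJ$, where
\begin{equation}\label{e:J}
J(f)=\|f\|^2-\lambda\sum_{j=1}^l\exp\bigl(-\|y_j-A_jf\|^2\bigr),\quad f\in\cH.
\end{equation}

\begin{remark}\label{r:kernel}
Conversely, let $A_j\colon\cH\to\cY_j$, $j=1,\ldots,l$, be bounded operators with $\bigcap_j\ker A_j=0$. Take $X=\{x_1,\ldots,x_l\}$, $\cW_{x_j}=\cY_j$, and $K(x_i,x_j)=A_iA_j^*$. The map that sends $f\in\cH$ to the function $x_j\mapsto A_jf$ is unitary from $\cH$ onto $\cH_K$. Hence \eqref{e:J} comes from a learning problem with $u=0$, $C_x=I$, and $\gamma_I=0$.
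\end{remark}

\subsection{Reduction to the Weights.}
By a \emph{system} we mean a family of bounded operators $A_j\colon\cH\to\cY_j$ between Hilbert spaces, together with labels $y_j\in\cY_j$, $j=1,\ldots,l$. Its \emph{value function} is the optimal value of the weighted least squares problem,
\begin{equation}\label{e:h}
h(w)=\min_{f\in\cH}\Bigl(\|f\|^2+\sum_{j=1}^lw_j\|y_j-A_jf\|^2\Bigr),\quad w\in\RR_+^l.
\end{equation}
The minimum is attained only at
\begin{equation}\label{e:fw}
f_w=(I+B(w))^{-1}\sum_{j=1}^lw_jA_j^*y_j,\quad\text{where } B(w)=\sum_{j=1}^lw_jB_j,\quad B_j=A_j^*A_j.
\end{equation}
Therefore $f_w$, $h(w)$, and $R_j(w):=\rho_j(f_w)$ are real analytic on a neighbourhood of $\RR_+^l$. With the convention $0\log0=0$, let
\begin{equation}\label{e:Phi}
\Phi(w)=h(w)+\sum_{j=1}^lw_j\log\frac{w_j}{e\lambda},\quad w\in\RR_+^l.
\end{equation}

\begin{lemma}\label{l:reduction}
For $f\in\cH$ let $w(f)=(\lambda e^{-\rho_j(f)})_{j=1}^l$.

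\emph{(a)} The map $f\mapsto w(f)$ is a homeomorphism, with inverse $w\mapsto f_w$, from the set of stationary points of $\cI$ onto the set $\cS$ of solutions $w\in\RR_+^l$ of
\begin{equation}\label{e:stat}
w_j=\lambda e^{-R_j(w)},\quad j=1,\ldots,l.
\end{equation}
The set $\cS$ is a compact subset of $(0,\lambda]^l$.

\emph{(b)} This map takes $\Min(\cI)$ onto the set of global minimisers of $\Phi$ on $\RR_+^l$, which is nonempty and compact.
\end{lemma}

\begin{proof}
(a) We have $\frac12\nabla J(f)=f-\sum_jw_j(f)A_j^*(y_j-A_jf)$. Hence $f$ is stationary if and only if $f=f_{w(f)}$, which gives the bijection. Both maps are continuous. The set $\cS$ is closed in $\RR_+^l$, and it lies in $(0,\lambda]^l$ because $R_j\geq0$.

(b) Consider
\[
G(f,w)=\|f\|^2+\sum_{j=1}^l\Bigl(w_j\rho_j(f)+w_j\log\frac{w_j}{e\lambda}\Bigr).
\]
For fixed $f$, its only minimiser in $w$ is $w(f)$, with value $J(f)$. For fixed $w$, its only minimiser in $f$ is $f_w$, with value $\Phi(w)$. So the global minimisers of $G$ project bijectively onto those of $J$ and onto those of $\Phi$. Finally, $\Phi$ is continuous and tends to $+\infty$ as $|w|\to\infty$, since $h\geq0$.
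\end{proof}

We call $Z\subset\RR^l$ a \emph{compact analytic set} if $Z$ is compact and is the zero set of a real analytic function defined on an open neighbourhood of $Z$.

\begin{proposition}\label{p:necessary}
The residual map is a homeomorphism of $\Min(\cI)$ onto a nonempty compact analytic set in $\RR^l$. Its inverse is the restriction of a real analytic map $\RR^l\to\cH_K$.
\end{proposition}

\begin{proof}
Write $\lambda e^{-s}=(\lambda e^{-s_j})_{j=1}^l$ for $s\in\RR^l$. By Lemma~\ref{l:reduction}, the image is nonempty and compact, it is the zero set of $s\mapsto\Phi(\lambda e^{-s})-\min\Phi$, and the inverse is $s\mapsto f_{\lambda e^{-s}}$.
\end{proof}

In particular, $\Min(\cI)$ is finite if $l=1$.

\section{Realisation of Analytic Sets}

\subsection{A Cone of Value Functions.}\label{ss:cone}
In view of Lemma~\ref{l:reduction}, we need a large supply of value functions. A system is \emph{contractive} if $\sum_j\|A_jf\|^2\leq\|f\|^2$ for all $f\in\cH$. Let $\cV$ be the set of all functions $c+h$ on $\RR_+^l$, where $c\in\RR$ and $h$ is the value function of a contractive system. Since $h(0)=0$, a function in $\cV$ that vanishes at $0$ is itself such a value function. The next lemma is proved in Appendix~\ref{a:cone}.

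\begin{lemma}\label{l:cone}
\emph{(a)} Consider countably many contractive systems, with operators $A_j^\nu$, labels $y_j^\nu$, and value functions $h_\nu$. Let $d_\nu\geq0$ and $\sum_\nu d_\nu h_\nu(\one)<\infty$. Then the operators $\bigoplus_\nu A_j^\nu$ and the labels $\bigoplus_\nu\sqrt{d_\nu}\,y_j^\nu$ form a contractive system with value function $\sum_\nu d_\nu h_\nu$. In particular, $\cV$ is a convex cone.

\emph{(b)} A finite pointwise limit of a sequence in $\cV$ belongs to $\cV$.

\emph{(c)} In the definition of $\cV$, the Hilbert spaces can be taken separable.
\end{lemma}

Let $\cN_0$ be the set of functions on $\RR_+^l$ of the form
\begin{equation}\label{e:network}
g(w)=\min_{z\in z^0+\cL}\Bigl(\|z_0\|^2+\sum_{j=1}^l(1+w_j)\|z_j\|^2\Bigr),
\end{equation}
where $\cL$ is a subspace of a finite dimensional Hilbert space $\cE_0\oplus\cdots\oplus\cE_l$, the vector $z^0\neq0$ is orthogonal to $\cL$, and $z_j$ is the component of $z$ in $\cE_j$. These functions are continuous and strictly positive. Let $\cN$ be the set of strictly positive functions that are locally uniform limits of functions in $\cN_0$.

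A \emph{complete Bernstein function} is a function $\varphi$ that is holomorphic on $\CC\setminus(-\infty,0]$, is strictly positive on $(0,\infty)$, and satisfies $\Im\varphi(\zeta)\geq0$ for $\Im\zeta>0$. By \cite[Theorem~6.2]{SSV}, such a function has a representation
\begin{equation}\label{e:cbf}
\varphi(\zeta)=c_0+c_1\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+\tau}\,d\mu(\tau),
\end{equation}
with $c_0,c_1\geq0$ and a positive measure $\mu$ such that $\int(1+\tau)^{-1}d\mu(\tau)<\infty$. The powers $\zeta^\theta$, $0\leq\theta\leq1$, are examples. Part (a) of the next lemma follows the construction of operator means in \cite{KA}.

\begin{lemma}\label{l:means}
\emph{(a)} If $a,b\in\cN$ and $\varphi$ is a complete Bernstein function, then $b\,\varphi(a/b)\in\cN$.

\emph{(b)} If $\theta_j\geq0$ and $\sum_j\theta_j\leq1$, then $\prod_j(1+w_j)^{\theta_j}\in\cN$.

\emph{(c)} If $g\in\cN$, then $g\in\cV$ and $\log g\in\cV$.
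\end{lemma}

\begin{proof}
The set $\cN_0$ contains $1$ and each $1+w_j$. It is closed under positive multiples, by scaling $z^0$, and under sums, by taking direct sums. It is also closed under the parallel sum
\[
g:\tilde g=\frac{g\tilde g}{g+\tilde g}=\min_{\theta\in\RR}\bigl(\theta^2g+(1-\theta)^2\tilde g\bigr).
\]
Indeed, this function is obtained in \eqref{e:network} from the affine subspace of the direct sum that consists of the vectors $(\theta z^0+f,(1-\theta)\tilde z^0+\tilde f)$, with $\theta\in\RR$, $f\in\cL$, $\tilde f\in\tilde\cL$, and this affine subspace does not contain $0$. Consequently $\cN$ is closed under the same three operations, and under strictly positive locally uniform limits.

(a) By \eqref{e:cbf},
\[
b\,\varphi(a/b)=c_0b+c_1a+\int_{(0,\infty)}\bigl((a/\tau):b\bigr)\,d\mu(\tau).
\]
The integrand is jointly continuous in $(w,\tau)$ and is $O((1+\tau)^{-1})$ locally uniformly in $w$. So the integral is a locally uniform limit of finite sums with nonnegative coefficients.

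(b) By (a), $\cN$ is closed under $(a,b)\mapsto a^\theta b^{1-\theta}$ for $0\leq\theta\leq1$. Apply this repeatedly to $1,1+w_1,\ldots,1+w_l$.

(c) Writing $z=z^0-f$ in \eqref{e:network} and using $z^0\perp\cL$, we get
\[
g(w)=\|z^0\|^2+\min_{f\in\cL}\Bigl(\|f\|^2+\sum_{j=1}^lw_j\|z_j^0-f_j\|^2\Bigr).
\]
Hence $\cN_0\subset\cV$, and then $\cN\subset\cV$ by Lemma~\ref{l:cone}(b). If $g\in\cN$, then $g^{1/n}\in\cN$ by (a), and so $\log g=\lim_nn(g^{1/n}-1)\in\cV$.
\end{proof}

\subsection{Periodic Perturbations.}\label{ss:periodic}
In the rest of this section we use the variables
\[
v=(v_1,\ldots,v_l),\quad v_j=\log(1+w_j).
\]
By Lemma~\ref{l:means}, each $v_j$ belongs to $\cV$. We now show that $\sum_jv_j$ stays in $\cV$ when a small plane wave in any direction is added to it. The auxiliary function $\varphi$ in the proof is, apart from its phase and normalisation, the one used in the proof of Theorem~17 in \cite{GMW}.

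\begin{lemma}\label{l:wave}
For all $\xi\in\RR^l$ and $\alpha\in\RR$, the function
\[
g_{\xi,\alpha}(w)=\sum_{j=1}^lv_j+e^{-\pi|\xi|_1}\bigl(\cos(\xi\cdot v+\alpha)-\cos\alpha\bigr)
\]
is the value function of a contractive system.
\end{lemma}

\begin{proof}
Since $g_{\xi,\alpha}(0)=0$, it suffices to show that $g_{\xi,\alpha}\in\cV$. We may assume that $m:=|\xi|_1>0$. Let
\[
\varphi(\zeta)=\exp\bigl(\tfrac12\log\zeta+e^{-\pi m}\cos(m\log\zeta+\alpha)\bigr).
\]
If $\theta=\arg\zeta\in(0,\pi)$, the imaginary part of the exponent differs from $\theta/2$ by at most
\[
e^{-\pi m}\sinh(m\theta)\leq e^{-\pi m}\frac\theta\pi\sinh(m\pi)\leq\frac{\theta}{2\pi}.
\]
It therefore lies in $(0,\pi)$, and $\varphi$ is a complete Bernstein function.

Let $\xi_j^\pm=\max(\pm\xi_j,0)$. By Lemma~\ref{l:means}(b), the functions
\[
a=\prod_j(1+w_j)^{\xi_j^+/m},\qquad b=\prod_j(1+w_j)^{\xi_j^-/m}
\]
belong to $\cN$, and $m\log(a/b)=\xi\cdot v$. By Lemma~\ref{l:means}(a) and (c), the cone $\cV$ contains
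\[
\log\bigl(b\,\varphi(a/b)\bigr)=\sum_j\frac{|\xi_j|}{2m}v_j+e^{-\pi m}\cos(\xi\cdot v+\alpha).
\]
It remains to add $\sum_j(1-|\xi_j|/(2m))v_j\in\cV$ and a constant.
\end{proof}

We also need a function that nearly cancels the logarithmic terms in \eqref{e:Phi}. For an integer $L\geq1$ let
\begin{equation}\label{e:theta}
T=e^{2L+1},\qquad\vartheta_L(r)=\int_1^T\frac{r}{r+\tau}\Bigl(1-\frac1\tau\Bigr)d\tau,\quad r\geq0.
\end{equation}
For $\tau\geq1$, the function $w_j/(w_j+\tau)$ is the value function of the contractive system with $\cH=\cY_j=\RR$, $A_j=y_j=\tau^{-1/2}$, and all other operators and labels zero. By Lemma~\ref{l:cone}, applied to Riemann sums, $\sum_j\vartheta_L(w_j)$ is the value function of a contractive system.

For $\sigma>0$ let
\[
\Omega_\sigma=\{t\in\CC^l/\ZZ^l\mid|\Im t_j|<2\sigma,\ j=1,\ldots,l\}.
\]
If $U\subseteq\Omega_\sigma$ is open and invariant under complex conjugation, $\cO_\RR(U)$ denotes the space of holomorphic functions $g$ on $U$ with $g(\bar t)=\overline{g(t)}$, with the topology of locally uniform convergence. We regard functions on $\Omega_\sigma$ as $\ZZ^l$-periodic functions.

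\begin{proposition}\label{p:kernel}
For each $l$ there are a separable Hilbert space $\cH$ and operators $A_j\colon\cH\to\ell^2$, $j=1,\ldots,l$, with $\sum_jA_j^*A_j\leq I$ and $\bigcap_j\ker A_j=0$, which have the following property. For every $\sigma>0$ there is $\eta(\sigma)>0$ such that, if $L\geq2\pi/\sigma$ is an integer and $P\in\cO_\RR(\Omega_\sigma)$ satisfies
\begin{equation}\label{e:small}
|P(t)|\leq\eta(\sigma)\quad\text{whenever }\max_j|\Im t_j|\leq\sigma,
\end{equation}
then there are labels $y_1,\ldots,y_l\in\ell^2$ for which the value function is
\begin{equation}\label{e:hP}
h(w)=\sum_{j=1}^l\bigl(\vartheta_L(w_j)+v_j\bigr)+P(v/L)-P(0).
\end{equation}
\end{proposition}

\begin{proof}
In this proof $\alpha$ runs through $\{0,\pi/2,\pi,3\pi/2\}$. Consider the countable family formed by the functions $g_{\xi,\alpha}$, with $\xi\in2\pi\QQ^l$, and the functions $\sum_j\vartheta_L(w_j)$, with $L=1,2,\ldots$. For each of them choose a separable contractive system, and let $A_j$ be the direct sum of the corresponding operators. We embed the target spaces isometrically in $\ell^2$ and restrict the operators to $(\bigcap_j\ker A_j)^\perp$. Neither operation changes a value function.

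Define $\eta=\eta(\sigma)$ by $2\eta\sum_{n\in\ZZ^l}e^{-\pi\sigma|n|_1}=1$. Shifting the contours of integration and using \eqref{e:small}, we see that the Fourier coefficients of $P$ satisfy $|\widehat P(n)|\leq\eta e^{-2\pi\sigma|n|_1}$. Write $\widehat P(n)=\sum_\alpha c_{n,\alpha}e^{\iac\alpha}$ with $c_{n,\alpha}\geq0$ and $\sum_\alpha c_{n,\alpha}\leq2|\widehat P(n)|$. Since $P$ is real on $\RR^l$,
\[
P(t)=\sum_{n,\alpha}c_{n,\alpha}\cos(2\pi n\cdot t+\alpha),\quad t\in\RR^l.
\]
Let $d_{n,\alpha}=c_{n,\alpha}e^{2\pi^2|n|_1/L}$. From $2\pi^2/L\leq\pi\sigma$ we get $d:=\sum_{n,\alpha}d_{n,\alpha}\leq1$, and
\[
\sum_jv_j+P(v/L)-P(0)=(1-d)\,g_{0,0}+\sum_{n,\alpha}d_{n,\alpha}\,g_{2\pi n/L,\alpha}.
\]
Thus the right hand side of \eqref{e:hP} is a combination of members of the family with nonnegative summable coefficients. As $g_{\xi,\alpha}(\one)\leq l+2$, Lemma~\ref{l:cone}(a) provides the labels.
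\end{proof}

Next we compute the function $\Phi$ that corresponds to \eqref{e:hP}. With $T$ as in \eqref{e:theta}, let
\begin{equation}\label{e:eps}
\varepsilon_L(\zeta)=\sum_{n=1}^\infty\frac{e^{-nL\zeta}}{n(n+1)}+e^{L\zeta}\log\Bigl(1+\frac{e^{L\zeta}-1}{T}\Bigr),\qquad E_L(t)=\sum_{j=1}^l\varepsilon_L(t_j).
\end{equation}

\begin{lemma}\label{l:error}
\emph{(a)} If $h$ is given by \eqref{e:hP} and $\lambda=e^{2L}$, then
\[
\Phi(w)=E_L(t)+P(t)-P(0)-l,\quad\text{where }t=v/L\in\RR_+^l.
\]

\emph{(b)} $\varepsilon_L(\zeta)\geq0$ for $\zeta\geq0$, and $\varepsilon_L(\zeta)\geq1/10$ for $\zeta\geq1$.

\emph{(c)} $\varepsilon_L$ is holomorphic on the strip $0<\Re\zeta<1$, where it satisfies
\[
|\varepsilon_L(\zeta)|\leq e^{-L\Re\zeta}+2e^{-2L(1-\Re\zeta)}.
\]
\end{lemma}

\begin{proof}
(a) Evaluating the integral in \eqref{e:theta} gives
\[
\vartheta_L(r)+\log(1+r)=r\log\frac{r+T}{r+1}+\log\Bigl(1+\frac rT\Bigr).
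\]
Since $e\lambda=T$, it follows that
\[
\vartheta_L(r)+\log(1+r)+r\log\frac r{e\lambda}=r\log\frac r{1+r}+(1+r)\log\Bigl(1+\frac rT\Bigr).
\]
We also have
\[
r\log\frac r{1+r}=-1+\sum_{n=1}^\infty\frac{(1+r)^{-n}}{n(n+1)},\quad r\geq0.
\]
Now take $r=w_j=e^{Lt_j}-1$ and sum over $j$.

(b) Both terms of $\varepsilon_L$ are nonnegative for $\zeta\geq0$, and the second is increasing. At $\zeta=1$ the second term is at least $e^L(e^L-1)/(2T)=(1-e^{-L})/(2e)>1/10$.

(c) The series is bounded in modulus by $e^{-L\Re\zeta}$. On the strip we have $|e^{L\zeta}-1|/T\leq2e^{L\Re\zeta}/T<1/2$. So the second term is holomorphic and is bounded in modulus by $4e^{2L\Re\zeta}/T$.
\end{proof}

\subsection{The Realisation Theorem.}\label{ss:main}
We want to choose $P$ so that $E_L+P$ is nonnegative and vanishes on a prescribed set. The function $E_L$ is small inside the unit cube, but it is not periodic, so $P$ cannot simply cancel it. We shall instead cancel it modulo an equation of the prescribed set. The tool is the following form of the first Cousin problem, proved in Appendix~\ref{a:cousin}.

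\begin{lemma}\label{l:cousin}
Let $\Omega_\sigma=U\cup V$, with $U$ and $V$ open and invariant under complex conjugation, and let $(g_L)$ be a convergent sequence in $\cO_\RR(U\cap V)$. There are convergent sequences $(a_L)$ in $\cO_\RR(U)$ and $(b_L)$ in $\cO_\RR(V)$ such that $g_L=b_L-a_L$ on $U\cap V$. If $g_L\to0$, they can be chosen to tend to $0$.
\end{lemma}

The following theorem is the main result of this article.

\begin{theorem}\label{t:main}
Let $l\geq1$, $X=\{x_1,\ldots,x_l\}$, $\cW_x=\cY_x=\ell^2$, $C_x=I$, $u=0$, and $\gamma_I=0$. There is a positive semidefinite operator valued kernel $K$ on $X$ with the following property. For every nonempty compact analytic set $Z\subset(1,2)^l$ and every sufficiently large integer $L$, there are labels $y_1,\ldots,y_l\in\ell^2$ such that, for $\gamma_A=e^{-2L}/l$,
\[
\rho\bigl(\Min(\cI)\bigr)=LZ.
\]
In particular, $\Min(\cI)$ is homeomorphic to $Z$.
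\end{theorem}

\begin{proof}
Let $K(x_i,x_j)=A_iA_j^*$, with $A_j$ as in Proposition~\ref{p:kernel}, see Remark~\ref{r:kernel}. Note that $\lambda=e^{2L}$. Throughout the proof $L$ is sufficiently large.

\emph{Step 1. A change of variables.}
The set $Z'=2\cdot\one-Z\subset(0,1)^l$ is the zero set of a real analytic function $q$ defined on a neighbourhood of $Z'$. Replacing $q$ by its square, we assume that $q\geq0$. For $\Re t_j>0$ define
\[
\psi_L(t)=\Bigl(t_j+\frac1L\log\bigl(1-e^{-Lt_j}\bigr)\Bigr)_{j=1}^l.
\]
If $w\in(0,\infty)^l$ and $t=v/L$, then
\begin{equation}\label{e:psi}
L\psi_L(t)=(\log w_j)_{j=1}^l.
\end{equation}
The map $\psi_L$ is a bijection from $(0,\infty)^l$ onto $\RR^l$, with inverse $s\mapsto(s_j+L^{-1}\log(1+e^{-Ls_j}))_j$.

Choose an open set $U_0\supset Z'$ whose closure lies in $(0,1)^l$ and in the domain of $q$, and a compact neighbourhood $N\subset U_0$ of $Z'$. Since $\psi_L^{-1}$ tends to the identity uniformly on $Z'$, we have $Z_L:=\psi_L^{-1}(Z')\subset N$. We regard $U_0$ and $N$ also as subsets of the torus $\RR^l/\ZZ^l$, and we cover $\Omega_\sigma$ by
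\[
U=\{t\in\Omega_\sigma\mid\Re t\in U_0\},\qquad V=\{t\in\Omega_\sigma\mid\Re t\notin N\}.
\]
The set $U$ is identified with a subset of $\CC^l$ by taking $\Re t\in(0,1)^l$.

The function $q$ has a positive lower bound on $U_0\setminus N$. We fix $\sigma>0$ so small that $q$ extends holomorphically to a neighbourhood of the closure of $U$ in $\CC^l$, and $\Re q$ has a positive lower bound on $U\cap V$. The maps $\psi_L$ tend to the identity uniformly on $U$. Hence $q_L:=q\circ\psi_L$ belongs to $\cO_\RR(U)$, converges to $q$ uniformly on $U$, and satisfies $\Re q_L>0$ on $U\cap V$. On $U_0$ the function $q_L$ is nonnegative and vanishes exactly on $Z_L$.

\emph{Step 2. A periodic equation for $Z_L$.}
With the principal branch of the logarithm, $\log q_L\to\log q$ in $\cO_\RR(U\cap V)$. By Lemma~\ref{l:cousin}, $\log q_L=b_L-a_L$, where $a_L\to a$ in $\cO_\RR(U)$ and $b_L\to b$ in $\cO_\RR(V)$. Therefore
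\[
Q_L=\begin{cases}q_Le^{a_L}&\text{on }U,\\ e^{b_L}&\text{on }V,\end{cases}
\]
is a well defined element of $\cO_\RR(\Omega_\sigma)$. It converges in this space to the function $Q$ that equals $qe^a$ on $U$ and $e^b$ on $V$. On the real torus, $Q_L$ and $Q$ are nonnegative and have zero sets $Z_L$ and $Z'$, respectively.

\emph{Step 3. A periodic substitute for $E_L$.}
By Lemma~\ref{l:error}(c), $E_L\to0$ in $\cO_\RR(U)$. Hence $E_L/Q_L=E_Le^{-b_L}\to0$ in $\cO_\RR(U\cap V)$. By Lemma~\ref{l:cousin}, $E_L/Q_L=\tilde b_L-\tilde a_L$, where $\tilde a_L\to0$ in $\cO_\RR(U)$ and $\tilde b_L\to0$ in $\cO_\RR(V)$. Therefore
\[
\widetilde E_L=\begin{cases}E_L+Q_L\tilde a_L&\text{on }U,\\ Q_L\tilde b_L&\text{on }V,\end{cases}
\]
is well defined and tends to $0$ in $\cO_\RR(\Omega_\sigma)$.

Fix $\kappa>0$ such that $\kappa|Q(t)|\leq\eta(\sigma)/2$ whenever $\max_j|\Im t_j|\leq\sigma$, and put
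\[
P_L=\kappa Q_L-\widetilde E_L.
\]
Since $P_L\to\kappa Q$, the function $P_L$ satisfies \eqref{e:small}. We take the labels given by Proposition~\ref{p:kernel} for $P=P_L$.

\emph{Step 4. The minimisers.}
By Lemma~\ref{l:error}(a), $\Phi(w)$ differs by a constant from
\[
\Psi_L(t)=E_L(t)+\kappa Q_L(t)-\widetilde E_L(t),\quad t=v/L\in\RR_+^l.
\]
We claim that $\Psi_L\geq0$, with equality exactly on $Z_L$. Recall that $Q_L\to Q$ and $\widetilde E_L\to0$ uniformly on $\RR^l$. There are three cases.

If $t\in N$, then $\Psi_L(t)=Q_L(t)(\kappa-\tilde a_L(t))$. As $\tilde a_L\to0$ uniformly on $N$, this is nonnegative and vanishes exactly for $t\in Z_L$.

If $t\in[0,1]^l\setminus N$, then $\Psi_L(t)\geq\kappa Q_L(t)-\widetilde E_L(t)$ by Lemma~\ref{l:error}(b). The right hand side converges uniformly to $\kappa Q$, which has a positive lower bound on this set. So $\Psi_L(t)>0$.

If $t_j\geq1$ for some $j$, then $\Psi_L(t)\geq1/10-\sup_{\RR^l}|\widetilde E_L|>0$, again by Lemma~\ref{l:error}(b).

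This proves the claim. Since $Z_L$ is nonempty, \eqref{e:psi} shows that the global minimisers of $\Phi$ are exactly the points $w$ with $(\log w_j)_j\in LZ'$. By Lemma~\ref{l:reduction}, the corresponding minimisers of $\cI$ have $\rho_j=\log\lambda-\log w_j=2L-\log w_j$. Hence $\rho(\Min(\cI))=2L\cdot\one-LZ'=LZ$. The last assertion follows from Proposition~\ref{p:necessary}.
\end{proof}

Every compact set in $\RR^l$ can be moved into $(1,2)^l$ by a translation and a dilation. Together with Proposition~\ref{p:necessary}, this gives the classification.

\begin{corollary}\label{c:class}
For a set $Z\subset\RR^l$ the following assertions are equivalent.
\begin{itemize}
\item[\emph{(a)}] Up to a translation and a dilation, $Z=\rho(\Min(\cI))$ for some learning function \eqref{e:I} with $l$ labeled points.
\item[\emph{(b)}] $Z$ is a nonempty compact analytic set.
\end{itemize}
Consequently, the sets $\Min(\cI)$ for $l$ labeled points are, up to homeomorphism, exactly the nonempty compact analytic sets in $\RR^l$.
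\end{corollary}

\begin{example}
The sphere $S^n$ is homeomorphic to a set of minimisers with $l$ labeled points if and only if $l\geq n+1$, since it does not embed in $\RR^n$. By the Nash--Tognoli theorem \cite[Chapter~14]{BCR}, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set, so it occurs for some $l$. A Cantor set never occurs, because a compact analytic set has finitely many connected components.
\end{example}

\begin{remark}
Proposition~\ref{p:necessary} allows unlabeled points, several views, and manifold regularisation, while Theorem~\ref{t:main} uses none of these. So they do not enlarge the class of sets in Corollary~\ref{c:class}. On the other hand, the labels in Theorem~\ref{t:main} are specially constructed and $\gamma_A$ is small. The theorem makes no claim about typical data.
\end{remark}

\section{Kernels with Finitely Many Stationary Points}\label{s:finite}

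\subsection{Kernels of Finite Rank.}
We return to the general setting of Subsection~\ref{ss:setting} and complexify the spaces and the operators. Let $[\cdot,\cdot]$ denote the complex \emph{bilinear} extension of the inner product, and let $\cD$ be the open set of those $w\in\CC^l$ for which $I+B(w)$ is invertible. Formula \eqref{e:fw} defines $f_w$ on $\cD$, and
\[
R_j(w)=[y_j-A_jf_w,\,y_j-A_jf_w]
\]
is a holomorphic extension of $R_j$ to $\cD$. We write $\DD$ for the open unit disc.

\begin{lemma}\label{l:disc}
If $\cI$ has infinitely many stationary points, then there is a nonconstant holomorphic map $\beta\colon\DD\to\cD$ such that $\beta_j=\lambda e^{-R_j\circ\beta}$ for $j=1,\ldots,l$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:reduction}(a), the set $\cS$ is infinite and compact. So the complex analytic subset of $\cD$ defined by \eqref{e:stat} has a nonisolated point. It therefore has a component of positive dimension, and we take a disc in the regular part of this component.
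\end{proof}

The next proposition is an adaptation of the argument in \cite{Wang}, \cite{AR}, and \cite{Okuno}, and we include it for comparison. It uses the following theorem of Ax \cite{Ax}: if $r\geq1$ holomorphic functions $s_1,\ldots,s_r$ on $\DD$ are linearly independent over $\QQ$ modulo constants, then $\CC(s_1,\ldots,s_r,e^{s_1},\ldots,e^{s_r})$ has transcendence degree at least $r+1$ over $\CC$.

\begin{proposition}\label{p:rank}
Assume that the operators $C_{x_j}K(x_j,x_j)C_{x_j}^*$, $j=1,\ldots,l$, have finite rank, as is the case when the spaces $\cY_j$ are finite dimensional. Then $\cI$ has finitely many stationary points.
\end{proposition}

\begin{proof}
The operators $A_j$ have finite rank, so by Cramer's rule each $R_j$ is a rational function whose denominator does not vanish on $\cD$. Suppose that $\beta$ is as in Lemma~\ref{l:disc}, and let $s_j=R_j\circ\beta$. These functions are not all constant. After renumbering, let $s_1,\ldots,s_r$, with $r\geq1$, be a maximal subfamily that is linearly independent over $\QQ$ modulo constants. Then every $\beta_j=\lambda e^{-s_j}$ is algebraic over $\CC(e^{s_1},\ldots,e^{s_r})$, and hence so is every $s_j\in\CC(\beta_1,\ldots,\beta_l)$. The transcendence degree in Ax's theorem is then at most $r$, a contradiction.
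\end{proof}

\subsection{Kernels with Values in a Schatten Class.}
In this subsection $l=2$ and $A_1$ is compact. Let $\Pi$ be the orthogonal projection onto $\ker B_2$ and let
\[
\Lambda=\{a\in\CC\mid I+a\Pi B_1\text{ is not invertible}\}.
\]
Since $\Pi B_1$ is compact, $\Lambda$ is a closed discrete subset of $\CC$, and $0\notin\Lambda$. We begin with a resolvent estimate of the type used in Keldysh's theory, cf.\ \cite[Chapter~V]{GK}.

\begin{lemma}\label{l:sector}
Let $\theta>0$, and let $w$ run through a sequence in $\CC^2$ such that $w_1\to a\in\CC\setminus\Lambda$, $|w_2|\to\infty$, and $|\arg w_2|\leq\pi-\theta$. Then eventually $w\in\cD$, and $R_2(w)$ stays bounded.
\end{lemma}

\begin{proof}
There is $c>0$ such that $|1+w_2\tau|\geq c(1+|w_2|\tau)$ for all $\tau\geq0$. Let $S=(I+w_2B_2)^{-1}$. By the spectral theorem and the polar decomposition of $A_2$, the operators $S$ are uniformly bounded, they converge strongly to $\Pi$, and
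\[
\|A_2S\|+\|SA_2^*\|=O(|w_2|^{-1/2}),\qquad\|A_2SA_2^*\|=O(|w_2|^{-1}).
\]
As $B_1$ is compact, $I+w_1SB_1$ converges in norm to the invertible operator $I+a\Pi B_1$. So $I+B(w)=S^{-1}(I+w_1SB_1)$ is eventually invertible, and
\[
f_w=(I+w_1SB_1)^{-1}S(w_1A_1^*y_1+w_2A_2^*y_2)
\]
has norm $O(|w_2|^{1/2})$. By \eqref{e:fw},
\[
A_2f_w=w_1A_2SA_1^*(y_1-A_1f_w)+w_2A_2SA_2^*y_2.
\]
Both terms are bounded, hence so is $R_2(w)$.
\end{proof}

We recall some facts on regularised determinants, see \cite[Section~XI.9]{DS}. Let $p\geq2$ be an integer. The function $B\mapsto\det_p(I+B)$ is holomorphic on the Schatten class $\mathfrak S_p$, equals $1$ at $B=0$, and is nonzero exactly when $I+B$ is invertible. In that case
\begin{equation}\label{e:det}
|{\det}_p(I+B)|\,\bigl(1+\|(I+B)^{-1}\|\bigr)\leq c_p\exp\bigl(c_p\|B\|_p^p\bigr),
\end{equation}
where $c_p$ depends only on $p$.

\begin{theorem}\label{t:schatten}
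Let $l=2$, with any number of unlabeled points. Assume that the operators $C_{x_j}K(x_j,x_j)C_{x_j}^*$, $j=1,2$, belong to $\mathfrak S_p$ for some $p<\infty$. Then $\cI$ has finitely many stationary points.
\end{theorem}

\begin{proof}
We may assume that $p\geq2$ is an integer. Membership in a Schatten class is unaffected by an equivalent renorming, so $A_j\in\mathfrak S_{2p}$ and $B_j\in\mathfrak S_p$. Suppose that there are infinitely many stationary points, and let $\beta$ be as in Lemma~\ref{l:disc}.

\emph{Step 1. Continuation to a closed curve in $\CC^2$.}
Let $D(w)=\det_p(I+B(w))$. By \eqref{e:det} and Riemann's extension theorem, $D$ and $D^2R_j$ are entire functions bounded by $\exp(c(1+|w|)^p)$ for some $c$. By Cauchy's estimates the same holds for
\[
D^3\partial_iR_j=D\,\partial_i(D^2R_j)-2(\partial_iD)D^2R_j,
\]
and hence for
\[
F=D^6\det\bigl[\delta_{ij}+w_i\,\partial_iR_j\bigr]_{i,j=1}^2.
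\]
Note that $F(0,0)=1$. Logarithmic differentiation of $\beta_j=\lambda e^{-R_j\circ\beta}$ gives
\[
\sum_{i=1}^2\bigl(\delta_{ij}+\beta_i\,(\partial_iR_j)\circ\beta\bigr)\frac{\beta_i'}{\beta_i}=0,\quad j=1,2.
\]
Since $\beta$ is nonconstant, $F\circ\beta=0$. So $\beta(\DD)$ contains a nonempty open subset of the regular part of an irreducible component of the curve $\{F=0\}$. Let $\omega=(\omega_1,\omega_2)\colon\Gamma\to\CC^2$ be the normalisation of this component. Then $\Gamma$ is a connected Riemann surface, $\omega$ is holomorphic and proper, and $F\circ\omega=0$.

The set $\Gamma_0=\{D\circ\omega=0\}$ is discrete, hence countable, and the functions $s_j=R_j\circ\omega$ are meromorphic on $\Gamma$. By the identity theorem,
\begin{equation}\label{e:gamma}
\omega_j=\lambda e^{-s_j},\quad j=1,2,
\end{equation}
on $\Gamma\setminus\Gamma_0$. A pole of $s_j$ would be an essential singularity of $\omega_j$. So the $s_j$ are holomorphic and \eqref{e:gamma} holds on all of $\Gamma$. Interchanging the two labeled points if necessary, we assume that $s_1$ is nonconstant.

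\emph{Step 2. The behaviour at infinity.}
Let $z_n\in\Gamma$ satisfy $\omega_1(z_n)\to a\in\CC\setminus\Lambda$ and $|\omega_2(z_n)|\to\infty$. Then
\begin{equation}\label{e:direction}
\omega_2(z_n)/|\omega_2(z_n)|\to-1.
\end{equation}
Otherwise Lemma~\ref{l:sector} would show that $s_2(z_n)$ is bounded along a subsequence, which contradicts \eqref{e:gamma}.

Fix an integer $k>4p$ and consider the harmonic function $\chi=-\Re\bigl((-\omega_2)^k\bigr)$ on $\Gamma$. For each compact set $C\subset\CC\setminus\Lambda$ there is a constant $m_C$ such that
\begin{equation}\label{e:chi}
\chi\leq m_C-\tfrac12|\omega_2|^k\quad\text{on }\omega_1^{-1}(C).
\end{equation}
Indeed, if $\chi+\frac12|\omega_2|^k\to+\infty$ along a sequence in $\omega_1^{-1}(C)$, then $|\omega_2|\to\infty$. After passing to a subsequence on which $\omega_1$ converges, \eqref{e:direction} gives $\chi/|\omega_2|^k\to-1$, a contradiction.

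\emph{Step 3. A subharmonic function.}
The set $\Delta=\{s\in\CC\mid\lambda e^{-s}\notin\Lambda\}$ is the complement of a closed discrete set, so it is open and connected. With $\sup\emptyset=-\infty$, define
\[
\Theta(s)=\sup\{\chi(z)\mid z\in\Gamma,\ s_1(z)=s\},\quad s\in\Delta.
\]
By \eqref{e:chi} and the properness of $\omega$, the set $\{z\mid s_1(z)\in C',\ \chi(z)\geq c\}$ is compact for every compact $C'\subset\Delta$ and every $c\in\RR$. Hence $\Theta<+\infty$, the supremum is attained whenever the fibre is nonempty, and $\Theta$ is upper semicontinuous.

Let $\Theta(s)=\chi(z)$ with $s_1(z)=s$. In a suitable local coordinate $\zeta$ centred at $z$ we have $s_1=s+\zeta^d$ for some $d\geq1$. Then $\Theta(s+\zeta^d)\geq\chi(\zeta)$. Averaging over a small circle $|\zeta|=r$ shows that the mean of $\Theta$ on the circle with centre $s$ and radius $r^d$ is at least $\Theta(s)$. So $\Theta$ is subharmonic on $\Delta$. It is not identically $-\infty$, because $s_1(\Gamma)$ is open. As $\Delta$ is connected, $\Theta$ is finite almost everywhere.

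\emph{Step 4. Counting zeros.}
Choose $s_*\in\RR$ such that the closed disc $C=\{|a|\leq\lambda e^{-s_*}\}$ does not meet $\Lambda$. By \eqref{e:chi}, the superharmonic function $m_C-\Theta$ is nonnegative on the half-plane $H=\{\Re s>s_*\}\subset\Delta$. Choose $s_0\in H$ with $\Theta(s_0)>-\infty$ and a M\"obius map $\phi$ of $H$ onto $\DD$ with $\phi(s_0)=0$. The mean value inequality on $\DD$ gives
\[
\frac1\pi\int_H\bigl(m_C-\Theta(s)\bigr)|\phi'(s)|^2\,dA(s)\leq m_C-\Theta(s_0)<\infty,
\]
where $dA$ is the area measure. We have $|\phi'(s)|^2\geq c(1+|s|)^{-4}$ for some $c>0$, and the translates by $2\pi\iac n$ of a disc of radius $1$ in $H$ are disjoint. Hence, for almost every $s$ in such a disc,
\begin{equation}\label{e:sum}
\sum_{n=1}^\infty n^{-4}\bigl(m_C-\Theta(s+2\pi\iac n)\bigr)<\infty.
\end{equation}
Fix such an $s$ for which $a=\lambda e^{-s}$ also satisfies $a\notin\omega_1(\Gamma_0)$ and $F(a,0)\neq0$. These two conditions exclude only countably many $s$.

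For $n\geq1$ choose $z_n\in\Gamma$ with $s_1(z_n)=s+2\pi\iac n$ and $\chi(z_n)=\Theta(s+2\pi\iac n)$, and put $\zeta_n=\omega_2(z_n)$. Then $\omega(z_n)=(a,\zeta_n)\in\cD$ and $F(a,\zeta_n)=0$. The numbers $\zeta_n$ are distinct, because $R_1(a,\zeta_n)=s+2\pi\iac n$. By \eqref{e:chi} and \eqref{e:sum},
\[
\tfrac12|\zeta_n|^k\leq m_C-\Theta(s+2\pi\iac n)=O(n^4).
\]
So the entire function $F(a,\cdot)$, which does not vanish at $0$, has at least $n$ zeros in a disc about $0$ of radius $O(n^{4/k})$. By Jensen's formula and the bound in Step 1, it has $O(n^{4p/k})$ zeros there. Since $k>4p$, this is a contradiction.
\end{proof}

\subsection{A Toy Model.}
The smallest case already shows the contrast between the two theorems.

\begin{example}
Let $l=2$ and let $Z$ be the circle with centre $(3/2,3/2)$ and radius $1/4$. By Theorem~\ref{t:main}, for large $L$ there are two labels in $\ell^2$ for which $\Min(\cI)$ is a closed analytic curve, mapped bijectively by $\rho$ onto the circle
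\[
(\rho_1-3L/2)^2+(\rho_2-3L/2)^2=L^2/16.
\]
No global minimiser is isolated. Hence the second derivative of $\cI$ is singular at every global minimiser, and the usual nondegeneracy hypothesis for Newton's method fails at all of them.

Now let $G$ be any Hilbert--Schmidt operator on $\ell^2$, for instance a projection of finite rank or an injective diagonal operator with square summable entries, and replace the kernel by $GK(x_i,x_j)G^*$. By Theorem~\ref{t:schatten}, the new problem has finitely many stationary points, for all labels and all $\gamma_A>0$.
\end{example}

\begin{remark}
We do not know whether Theorem~\ref{t:schatten} holds for $l\geq3$, or for $l=2$ and kernels whose values are merely compact. The proof uses $l=2$ both in Step 1, where one equation defines a curve, and in Lemma~\ref{l:sector}, where only one weight is large.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{l:cone}}\label{a:cone}
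For a contractive system write $y=(y_j)_j$ and $Af=(A_jf)_j$. Since $\|y\|\leq\|y-Af\|+\|f\|$ for all $f$, and since $f=0$ is a competitor in \eqref{e:h}, we have
\begin{equation}\label{e:bounds}
\|y\|^2\leq2h(\one),\qquad\|f_w\|^2\leq h(w)\leq\bigl(\max_jw_j\bigr)\|y\|^2.
\end{equation}

(a) The direct sum of the operators is contractive. By \eqref{e:bounds}, the vectors $\bigoplus_\nu\sqrt{d_\nu}\,y_j^\nu$ and $\bigoplus_\nu\sqrt{d_\nu}\,f_w^\nu$ are square summable. The expression minimised in \eqref{e:h} splits into a sum over $\nu$. Its $\nu$-th term is at least $d_\nu h_\nu(w)$, with equality at $\sqrt{d_\nu}\,f_w^\nu$.

(b) Let $c_n+h_n\to g$ pointwise. Evaluation at $0$ shows that $c_n\to g(0)$, so $h_n\to g-g(0)$. By \eqref{e:bounds}, the labels $y^n$ are bounded, and so are the minimisers $f_w^n$ for each fixed $w$.

Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\cH$ be the Hilbert space ultraproduct of the spaces $\cH^n$, that is, the space of bounded sequences $(f^n)$ with the inner product $\lim_{\mathcal U}\langle f^n,\tilde f^n\rangle$, modulo null vectors. Define $\cY_j$ in the same way, and put $A_j(f^n)=(A_j^nf^n)$ and $y_j=(y_j^n)$. This system is contractive. For $f=(f^n)$ we have
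\[
\|f\|^2+\sum_jw_j\|y_j-A_jf\|^2=\lim_{\mathcal U}\Bigl(\|f^n\|^2+\sum_jw_j\|y_j^n-A_j^nf^n\|^2\Bigr)\geq g(w)-g(0),
\]
with equality for $f=(f_w^n)$. So its value function is $g-g(0)$.

(c) The map $w\mapsto f_w$ is continuous, so the closed span $\cH'$ of $\{f_w\mid w\in\RR_+^l\}$ is separable. Replace $\cH$ by $\cH'$, and $\cY_j$ by the closed span of $y_j$ and $A_j\cH'$. This does not change the value function.

\section{Proof of Lemma~\ref{l:cousin}}\label{a:cousin}
The map $t\mapsto(e^{2\pi\iac t_j})_j$ identifies $\Omega_\sigma$ with a product of annuli, which is a Stein manifold. On a Stein manifold the first Cousin problem is solvable \cite[Theorem~5.5.1]{Hormander}. For the cover $\{U,V\}$ this says that every holomorphic function $g$ on $U\cap V$ equals $b-a$, with $a$ holomorphic on $U$ and $b$ holomorphic on $V$. If $g\in\cO_\RR(U\cap V)$, we can replace $a(t)$ by $\frac12\bigl(a(t)+\overline{a(\bar t)}\bigr)$, and similarly for $b$. Therefore
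\[
\cO_\RR(U)\times\cO_\RR(V)\ni(a,b)\mapsto b-a\in\cO_\RR(U\cap V)
\]
is a continuous linear surjection of Fr\'echet spaces. By the open mapping theorem, every null sequence in the target is the image of a null sequence. If $g_L\to g$, we lift $g$ and the null sequence $g_L-g$ separately and add the results.

\end{document}
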